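\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand\E{\mathbb{E}}
\newcommand\N{\mathbb{N}}
\newcommand\cE{\mathcal{E}}
\newcommand\eps{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[Unused Switches in Switching Games]{Unused Switches in Stochastic Switching Games for Emissions Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider Ludkovski's emissions duopoly when the two producers may switch at most $n$ and $m$ times, and ask whether switches that are never used can affect the game values $V^{n,m}$. Mean prices are allowed to follow a finite Markov chain. For an open set of plant parameters and any cellular automaton, we construct a discounted market in which $V^{n,m}$ displays the run of the automaton, although all equilibria induce the same play and nobody switches more than four times. The market has instant mean reversion and no Gaussian noise, and the pattern survives small changes of both features. Hence $V^{n,m}$ need not be monotone or convergent, and its convergence is undecidable. In the opposite direction, assume discounting, switching costs of at most a quarter of fixed production costs, and a price impact that is small relative to the idiosyncratic volatility of electricity. Then the values of all Markov equilibria with large budgets and horizon agree up to second order in the price impact. Under a fixed priority rule they converge geometrically.
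\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the approximation of a stochastic switching game by games with finitely many switches. For a single agent this is a basic tool: the value with $n$ switches increases to the unconstrained value \cite{BE,CL}. Ludkovski \cite{L} carried the method over to a duopoly of power producers whose emissions move the price of $CO_2$ permits. His construction runs through a double array $V^{n,m}$ of equilibrium values, indexed by the switching budgets of the two players. Because switching is costly, one expects most of a large budget to remain idle. We ask whether the idle part matters, and what the array $V^{n,m}$ can look like as a result.

The answer depends on the size of the price impact relative to the noise. Our first result, Theorem \ref{thm:main}, treats markets in which mean prices follow a finite Markov chain, mean reversion is instant and Gaussian noise is absent. We fix two plants satisfying Assumption \ref{ass}, which permits arbitrarily small positive price impact, and vary only the exogenous prices. With discounting, the array $V^{n,m}$ can then reproduce the space-time diagram of any one-dimensional cellular automaton started from one cell. On a finite horizon, with or without discounting, it can reproduce any finite pattern away from the axes. Yet all equilibria induce the same play, and each producer switches at most four times whatever her budget. In the discounted case the pattern persists under very small noise and nearly instant mean reversion (Theorem \ref{thm:noise}).

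This bears on two points in \cite{L}. There, $V_1^{n,m}$ is said to increase in $n$ because the strategy sets are nested \cite[Section 3.4]{L}. That inference fails, although finite-horizon existence of equilibria does not depend on it. Also, an a priori bound on the number of switches is identified as a necessary step for passing to the limit in continuous time \cite[Section 5.1]{L}. Already in discounted discrete time, such a bound does not give convergence. In fact no algorithm decides whether $V^{n,n}$ converges (Corollary \ref{cor}).

Our second result, Theorem \ref{thm:conv}, shows that enough noise justifies the method. It covers the log-Ornstein--Uhlenbeck prices of \cite{L}, with discounting and with switching costs of at most a quarter of the fixed production costs. Let the total price impact $|g|$ be at most a small multiple of the idiosyncratic volatility $\sigma$ of electricity. Then any two Markov equilibria whose budgets and horizons are at least $N$ have values within $C\theta^N+C|g|^2/\sigma$ of each other, where $\theta<1$. If both select stage equilibria by the same priority rule, the second term disappears. The condition $|g|\lesssim\sigma$ has the right order (Remark \ref{rem:sharp}).

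Several lines of earlier work are related. Li and Ludkovski \cite{LL} use finite-switch games to approach stationary equilibria in continuous time; we know of no earlier theorem on the convergence of such non-zero-sum arrays. That an unspent budget can determine an outcome goes back to O'Neill's solution of the dollar auction \cite{ON}, where the dependence is periodic. Value iteration in non-zero-sum Markov games can likewise cycle \cite{ZGL}. Closest to our first result is the work of Larsson and W\"astlund \cite{LW}, who emulate cellular automata by subtraction games, and its quantitative development by Gurvich and Vyalyi \cite{GV}. See also \cite{Br} for undecidability in games with counters. We take from \cite{LW,GV} the layout of NOR gates in the plane of two counters. In their games the moves are designed freely and play continues until no move is affordable. Here each player has one on/off switch, the only interaction is through the permit price, and the budgets never bind. What is new is a gate that works under these restrictions, through threats that are not carried out.

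For the second result, the division of price space into dominance regions and a thin contested region is familiar from static entry games \cite{BR}. Weak interaction was used by Horst \cite{H} for stochastic games with concave payoffs, and priority among firms is a standard selection in dynamic entry models \cite{ACY}. In our setting the stage values are discontinuous in the continuation values, and a contraction appears only after integration over prices.

Section \ref{sec:model} sets up the model. Section \ref{sec:univ} builds markets that emulate automata, and Section \ref{sec:conv} proves the convergence theorem. Section \ref{sec:comp} gives examples and computational consequences, and Section \ref{sec:concl} concludes.

\section{Duopoly with Switching Budgets}\label{sec:model}

\subsection{Price Dynamics}
At each date $0\le t<T$, producer $i\in\{1,2\}$ chooses to be off or on, $u_i(t)\in\{0,1\}$. Let $(Z_t)$ be an exogenous finite Markov chain with a given initial state, and let $\bar P,\bar X$ be positive functions on its state space. We call $(Z,\bar P,\bar X)$ a \emph{market}. The electricity and permit prices follow
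\begin{equation}\label{eq:prices}
\begin{aligned}
\log P_t&=(1-\kappa_P)\log P_{t-1}+\kappa_P\log\bar P(Z_t)+\sigma_P\xi^P_t,\\
\log X_t&=(1-\kappa_X)\log X_{t-1}+\kappa_X\log\bigl(\bar X(Z_t)+g\cdot u(t-1)\bigr)+\sigma_X\xi^X_t .
\end{aligned}
\end{equation}
Here $\kappa_P,\kappa_X\in(0,1]$ and $\sigma_P,\sigma_X\in[0,1]$, and $g=(g_1,g_2)\ge0$ is the price impact. The pairs $(\xi^P_t,\xi^X_t)$ are i.i.d.\ centered Gaussian with unit variances and correlation $\rho$, and are independent of $Z$. Initially producer 1 is on and producer 2 is off, $u(-1)=(1,0)$. The prices at date $0$ are given by \eqref{eq:prices} with both $\kappa$'s replaced by $1$.

A chain with one state gives the dynamics of \cite{L}. The case $\kappa_P=\kappa_X=1$, $\sigma_P=\sigma_X=0$ is called the \emph{skeleton} of the market.

\subsection{Optimization Objective}
Producer $i$ maximizes
\begin{equation}\label{eq:payoff}
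\E\sum_{t<T}\beta^t\Bigl\{(a_iP_t-b_iX_t-c_i)u_i(t)-K_i|u_i(t)-u_i(t-1)|\Bigr\},
\end{equation}
where $a_i,b_i,c_i>0$, $K_i\ge 0$ and $\beta\in(0,1]$. We allow $T=\infty$ when $\beta<1$. In the $(n,m)$-game, producer 1 may change her regime at most $n$ times and producer 2 at most $m$ times, with $n,m\in\N\cup\{\infty\}$ and $\N=\{0,1,\dots\}$. This is the restricted game of \cite[Section 3.4]{L}, with at most one switch per player and date.

\subsection{Correlated Equilibria}
A history consists of the past actions and of $(Z,P,X)$ up to the present. A communication device assigns to each history a law on the feasible action pairs. A pair is drawn from this law, and each producer is privately told her own component.

\begin{deff}
A device is an \emph{equilibrium} if, after every history, obedience is a best reply to obedience. It is \emph{Markov} if it depends only on $t$, $Z_t$, $P_t$, $X_t$, $u(t-1)$ and the remaining budgets. We write $V^{n,m}=(V^{n,m}_1,V^{n,m}_2)$ for the payoffs \eqref{eq:payoff} of an equilibrium of the $(n,m)$-game.
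\end{deff}

Equivalently, at each history the device is a correlated equilibrium of the \emph{stage game}, whose payoffs are current profit plus discounted continuation value. A correlation law is a measurable rule that selects a correlated equilibrium of each stage game. A \emph{priority law} fixes a ranking of the four action pairs and selects the highest-ranked pure Nash equilibrium. If there is none, it selects the unique mixed one.

For $T<\infty$, every correlation law yields a Markov equilibrium by backward induction. For $T=\infty$, the skeleton is a finite discounted stochastic game and has an equilibrium by \cite{F}. The vector $V^{0,0}$ is the payoff when producer 1 stays on and producer 2 stays off throughout.

\section{Markets that Emulate Automata}\label{sec:univ}
We first express an automaton through a network of delayed NOR gates. We then turn each gate into a price scenario. In it, producer 2 enters only if producer 1 will yield, and producer 1 yields only if this will not invite another entry. Until Section \ref{sec:noise} we work with the skeleton.

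\subsection{Gate Networks}
A cellular automaton has a finite alphabet with a blank letter $\square$, a seed letter, a set of marked non-blank letters, and a rule $F$ with $F(\square,\square,\square)=\square$. Its run starts with the seed at $\chi(0,0)$ and blanks elsewhere, and evolves by
\[
\chi(t+1,j)=F\bigl(\chi(t,j-1),\chi(t,j),\chi(t,j+1)\bigr).
\]
Its \emph{trace} is the set $\{(20+9t+j,\;20+9t-j):\chi(t,j)\text{ is marked}\}$.

A \emph{network} is a finite set of gates. Each gate $q$ has a set $I(q)$ of input gates and a delay $d_q\in\N^2$ with $d_q\ge(2,2)$, where vectors are ordered coordinatewise. The values of the gates are defined recursively by
\begin{equation}\label{eq:gate}
f_q(\nu)=1_{\{\nu\ge d_q\}}\prod_{q'\in I(q)}\bigl(1-f_{q'}(\nu-d_q)\bigr),\qquad \nu\in\N^2 .
\end{equation}
There is an output gate $q_0$, which has delay $(2,2)$ and is the input of no gate. The next lemma adapts the construction of \cite{LW,GV} to the boundary condition in \eqref{eq:gate}.

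\begin{lemm}\label{lem:network}
Let $\cE$ be a trace or a finite subset of $\{\nu\ge(10,10)\}$. One can compute a network with $f_{q_0}(\nu)=1_\cE(\nu)$ for all $\nu\ge(10,10)$. In the second case the network is acyclic.
\end{lemm}

\begin{proof}
Write $\mathbf k=(k,k)$. Consider Boolean variables of two kinds:
\begin{itemize}
\item $f_q(\nu-\alpha)$, with $\alpha\in\{(10,8),(9,9),(8,10)\}$;
\item $1_{\{\nu\ge d\}}$, with $d\ge\mathbf 8$.
\end{itemize}
For $\nu\ge\mathbf{10}$, each variable and its negation is the value of some gate at $\nu-\mathbf4$. Indeed, a gate with delay $\alpha-\mathbf4$ and input $q$ gives $1-f_q(\nu-\alpha)$, and a gate with delay $d-\mathbf4$ and no inputs gives $1_{\{\nu\ge d\}}$. To negate either one, reduce its delay by $\mathbf 2$ and feed it into a new gate of delay $\mathbf2$.

Given a Boolean function $\Phi$ of these variables, write $1-\Phi$ as a disjunction of conjunctions of literals. For each conjunction take a gate of delay $\mathbf2$ whose inputs give the negated literals. Feed all these gates into one more gate of delay $\mathbf2$. Its value is $\Phi$ for every $\nu\ge\mathbf{10}$. This settles finite sets, since a point is a Boolean combination of three quadrants.

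For an automaton, define letters $L(\nu)$ for $\nu\ge\mathbf{10}$ as follows. The letter is blank if $\nu\not\ge\mathbf{20}$, it is the seed if $\nu=\mathbf{20}$, and otherwise
\[
L(\nu)=F\bigl(L(\nu-(10,8)),L(\nu-(9,9)),L(\nu-(8,10))\bigr).
\]
By induction, $L(20+9t+j,20+9t-j)=\chi(t,j)$ for $t\ge0$, and $L$ is blank at all other points. Introduce one gate for each letter. The recursion expresses the indicator of each letter at $\nu$, and also $1_\cE(\nu)$, as a Boolean function of the variables above, so the preceding construction implements it. Variables of the first kind affect these functions only when $\nu\ge\mathbf{20}$. Hence the values of the letter gates outside $\{\nu\ge\mathbf{10}\}$ are irrelevant.
\end{proof}

\subsection{Reduced Payoffs}
Put
\[
e_1=b_1g_2,\qquad e_2=b_2g_1,\qquad k_i=2K_i-b_ig_i,\qquad M=\max_i(e_i+3K_i).
\]
The following is assumed throughout Section \ref{sec:univ}.

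\begin{ass}\label{ass}
We have $0<b_ig_i<2K_i$ for $i=1,2$, and $a_1b_2\ne a_2b_1$. Moreover, whenever $|s_1|,|s_2|\le12M/\beta$, the solution $(P,X)$ of the equations $a_iP-b_iX-c_i=s_i$ is positive.
\end{ass}

The last condition holds for small switching costs whenever both plants break even at a common pair of positive prices.

Call the initial regime of each producer her \emph{rest} regime. Let $v=(1-u_1(t),u_2(t))$ record who is away from rest, and let $w$ be the same vector at date $t-1$. Set $s_i(z)=a_i\bar P(z)-b_i\bar X(z)-c_i$. Since $|v_i-w_i|=v_i+w_i-2v_iw_i$, the one-period profits of the two producers are
\begin{align*}
&(s_1-b_1g_1)+v_1(e_1w_2+k_1w_1-s_1+b_1g_1-K_1)-e_1w_2-(K_1-b_1g_1)w_1,\\
&v_2(e_2w_1+k_2w_2+s_2-e_2-K_2)-K_2w_2 .
\end{align*}
The term $s_1-b_1g_1$ contributes $V_1^{0,0}$. Charge the terms that involve only $w$ to the previous date, and note that $w=0$ at date $0$. Then $V^{n,m}-V^{0,0}$ is the expected discounted sum of
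\begin{equation}\label{eq:reduced}
\pi_1=v_1B_1-\beta e_1v_2,\qquad \pi_2=v_2B_2,\qquad B_i=e_iw_{-i}+k_iw_i-r_i(z),
\end{equation}
where
\[
r_1=s_1+(1+\beta)(K_1-b_1g_1),\qquad r_2=e_2+(1+\beta)K_2-s_2 .
\]
At the last date of a finite horizon, $r_i$ changes by at most $K_i$ and the term $-\beta e_1v_2$ is absent. At every date $B_i\le M-r_i(z)$.

Let $R=M+10M/\beta$. By Assumption \ref{ass}, any functions $r_1,r_2$ with values in $[0,R]$ arise from positive $\bar P,\bar X$. It therefore suffices to specify the chain and the $r_i$. From now on payoffs in this section are measured by \eqref{eq:reduced}.

\subsection{Construction of the Market}\label{sec:construct}
Fix a network and set
\[
\mu=\tfrac12\min(e_1,e_2,k_1,k_2),\qquad p=\frac{\mu}{8M},\qquad\lambda=\beta p .
\]
An \emph{excursion} of producer $i$ is a maximal run of dates with $v_i=1$. To a gate $q$ with delay $(d_1,d_2)$ attach the following word of values of $v$, of length $\ell=\ell_q=2d_1+2d_2-1$:
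\begin{equation}\label{eq:word}
(W_0,\dots,W_{\ell-1})=01,\ 10,\ (11,\,01)^{d_1-1},\ 11,\ (11,\,10)^{d_2-1}.
\end{equation}
The word contains exactly $d_i$ excursions of producer $i$ and ends with $10$. Whenever an excursion of producer 1 begins, the next letter has $v_2=1$.

The states of the chain are the pairs $(q,l)$ with $0\le l<\ell_q$, and an absorbing state $\partial$. The chain starts at $(q_0,0)$. It moves from $(q,l)$ to $(q,l+1)$ with probability $p$, and from $(q,\ell_q-1)$ to each $(q',0)$, $q'\in I(q)$, with probability $p/|I(q)|$. All remaining probability goes to $\partial$.

Put $r_i(\partial)=R$, and $r_i(q,l)=R$ if the $i$th entry of $W_l$ is $0$. If that entry is $1$ and $l\ge2$, put $r_i(q,l)=\mu$. In the latter case
\begin{equation}\label{eq:or}
B_i=-\mu\ \text{ if }w=00,\qquad B_i\ge\mu\ \text{ if }w\neq00 .
\end{equation}
Let $G_i(q)=\sum_{l=2}^{\ell-1}\lambda^{l-1}\pi_i$, with the $l$th term evaluated at $z=(q,l)$, $w=W_{l-1}$, $v=W_l$. This is the worth of the remainder of the word, seen from $(q,1)$. We have $|G_i(q)|\le2M\lambda\le\mu/4$ and $G_2(q)\ge\lambda\mu$. The remaining costs are
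\begin{equation}\label{eq:tune}
r_1(q,1)=e_1+G_1(q)-\eta,\qquad r_2(q,0)=e_21_{\{q\ne q_0\}}+\lambda G_2(q)-\eta .
\end{equation}

To choose $\eta$, let $\mathcal D$ be the finite set of amounts by which some $G_1(q)$ can change when $W_2,\dots,W_{\ell-1}$ are replaced by arbitrary action pairs, the $r_i$ being held fixed. This set does not depend on $\eta$. Take $\eta>0$ such that
\begin{equation}\label{eq:eta}
2\eta\le\frac{\mu\lambda^{\ell_q}}{1+|I(q)|}\ \text{ for all }q,\qquad 2\eta\le|x|\ \text{ for all }x\in\mathcal D\setminus\{0\}.
\end{equation}
Then $r_2(q_0,0)\in(0,R]$, and all other costs lie in $[\mu,R]$.

\subsection{Equilibrium Play}\label{sec:play}
In this subsection we assume one of the following:
\begin{itemize}
\item[(a)] $\beta<1$ and $T=\infty$;
\item[(b)] the network is acyclic, and $T$ is finite and at least the number of states.
\end{itemize}
In case (b) the chain is in $\partial$ at the last date.

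A producer is \emph{stuck} if she is away from rest and has no switch left. If she is not stuck and has $n_i$ switches left, she can start and complete $\nu_i=\lfloor(n_i-w_i)/2\rfloor$ further excursions. Starting an excursion lowers $\nu_i$ by one, and returning to rest leaves it unchanged.

\begin{lemm}\label{lem:myopic}
In every equilibrium, at every history where nobody is stuck, the following hold.
\begin{enumerate}
\item[(i)] If $r_i(z)=R$, or if $w_i=0$ and $\nu_i=0$, then $v_i=0$.
\item[(ii)] In the remaining cases, $v_i=1$ if $B_i\ge\mu$ and $v_i=0$ if $B_i\le-\mu$.
\end{enumerate}
\end{lemm}

\begin{proof}
We have $\pi_i\le M1_{\{z\ne\partial\}}-(R-M)v_i1_{\{r_i(z)=R\}}$, and the expected number of dates spent outside $\partial$ is at most $2$. So any play gives at most $2M$. Choosing $v_i=1$ when $r_i(z)=R$ gives at most $2M-(R-M)\le-3M$. Spending the last switch to leave rest at a state $z\neq\partial$ gives at most $2M-\beta(1-p)(R-M)\le-3M$.

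If producer 2 chooses $v_2=0$, her equilibrium continuation is at least $0$, because she may rest forever. So she obeys (i). In particular she never becomes stuck, and she rests in $\partial$. Given this, producer 1 obtains at least $-2M$ by resting forever, so she obeys (i) too.

It follows that, when nobody is stuck, equilibrium values lie in $[-2M,2M]$ and vanish in $\partial$. In the situation of (ii), neither action leaves producer $i$ stuck. Against each action that the rival may be recommended, the advantage of $v_i=1$ over $v_i=0$ is therefore within $4Mp=\mu/2$ of $B_i$.
\end{proof}

A \emph{position} consists of $z$, $w$ and the remaining budgets. There are three kinds of \emph{decision positions}, in all of which nobody is stuck:
\begin{itemize}
\item $z=(q_0,0)$, $w=00$, $\nu_2\ge1$;
\item $z=(q,0)$ with $q\ne q_0$, $w=10$, $\nu_2\ge1$;
\item $z=(q,1)$, $w=01$, $\nu_1\ge1$.
\end{itemize}
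At the first two, producer 2 decides whether to \emph{enter}, that is, to choose $v_2=1$. At the third, producer 1 decides whether to \emph{yield}, that is, to choose $v_1=1$. The rival rests by Lemma \ref{lem:myopic}(i).

Whichever choices are made at decision positions, Lemma \ref{lem:myopic} determines both actions at every other position that is reached. In particular, once $v=00$ both producers rest forever and earn zero. By \eqref{eq:or}, after an entry and a yield they follow the word \eqref{eq:word} until it ends, the chain jumps to $\partial$, or somebody has no excursion left to start.

\begin{prop}\label{prop:gate}
Let $\Delta=\beta e_1-\lambda\eta$, so that $\Delta\ge\beta e_1/2$. For finite $n,m$, all equilibria of the $(n,m)$-game induce the same play, each producer switches at most four times, and
\[
V^{n,m}=V^{0,0}+f_{q_0}\bigl(\lfloor n/2\rfloor,\lfloor m/2\rfloor\bigr)\,(-\Delta,\eta).
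\]
At every decision position, the values of the two choices to the deciding producer differ by at least $\eta$.
\end{prop}

\begin{proof}
Consider the state $(q,0)$ with nobody stuck and with $w=10$ (or $w=00$ if $q=q_0$). We show by induction on $\nu_1+\nu_2$ that its value is $f_q(\nu)(-\Delta,\eta)$. For $\nu_2=0$ this follows from Lemma \ref{lem:myopic}. Let $\nu_2\ge1$.

\emph{The decision to yield.} Suppose that producer 2 has entered and the chain has moved to $(q,1)$. Refusing gives producer 1 zero, and she refuses if $\nu_1=0$. Let $\nu_1\ge1$.

If $\nu\ge d_q$, the whole word is affordable. By \eqref{eq:tune} and the induction hypothesis, yielding gives her
\[
\eta-\frac{\lambda^{\ell-1}\Delta}{|I(q)|}\sum_{q'\in I(q)}f_{q'}(\nu-d_q),
\]
where the second term is absent if $I(q)$ is empty. This equals $\eta$ if $f_q(\nu)=1$. Otherwise it is at most $-\eta$, by \eqref{eq:eta} and $\Delta\ge\lambda\mu$.

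If $\nu\not\ge d_q$, some producer runs out of excursions during the word. Every following gate then has value zero, either by induction or because $w=00$. Yielding thus gives $\eta+x$ for some $x\in\mathcal D$, and $|\eta+x|\ge\eta$ by \eqref{eq:eta}. We do not need to know the sign.

\emph{The decision to enter.} Staying out gives producer 2 zero, while entering gives her $\eta-\lambda G_2(q)$ at once. There are three cases.

If producer 1 would refuse, nothing is added, and the total is at most $\eta-\lambda^2\mu\le-\eta$.

If producer 1 would yield and $\nu\ge d_q$, then $f_q(\nu)=1$ and the following gates have value zero. The word adds $\lambda G_2(q)$, and the total is $\eta$.

Finally, suppose that producer 1 would yield and $\nu\not\ge d_q$. The actions taken at $(q,l)$ are coordinatewise at most $W_l$, so at no date does producer 2 earn more than her term in $G_2(q)$. Consider the first excursion of the word that fails to start. If it is hers, she loses at least $\mu$ at that date. If it is her rival's, the next letter has $v_2=1$. At that date she either rests and loses at least $\mu$, or chooses $v_2=1$ and loses at least $e_2$. The total is therefore at most $\eta-\lambda^{\ell}\mu\le-\eta$.

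Hence producer 2 enters exactly when $f_q(\nu)=1$. In that case she gets $\eta$, and producer 1 gets $-\beta e_1+\lambda\eta=-\Delta$. This completes the induction and gives the stated margins.

At date $0$ we have $\nu=(\lfloor n/2\rfloor,\lfloor m/2\rfloor)$. If $f_{q_0}(\nu)=0$, nobody ever switches. If $f_{q_0}(\nu)=1$, the word of $q_0$ is played until it ends or the chain is absorbed, and producer 2 stays out at any following gate. Since $d_{q_0}=(2,2)$, each producer makes at most two excursions.
\end{proof}

Combining this with Lemma \ref{lem:network} gives our first main result.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold. Let $\cE$ be the trace of a cellular automaton, with $\beta<1$ and $T=\infty$. Then there are a market and constants $\Delta\ge\beta b_1g_2/2$ and $\eta>0$ such that, for all integers $n,m\ge20$, every equilibrium of the $(n,m)$-game in the skeleton satisfies
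\begin{equation}\label{eq:main}
V^{n,m}=V^{0,0}+1_\cE\bigl(\lfloor n/2\rfloor,\lfloor m/2\rfloor\bigr)\,(-\Delta,\eta).
\end{equation}
All these equilibria induce the same play, in which each producer switches at most four times. The same holds for every finite $\cE\subset\{\nu\ge(10,10)\}$, with $\beta\le1$ and any sufficiently large finite $T$.
\end{thm}

\subsection{Small Gaussian Noise}\label{sec:noise}
The margins found above do not depend on the budgets. For this reason small errors do not accumulate, however long the automaton runs.

\begin{thm}\label{thm:noise}
Let $\beta<1$ and take a market constructed for Theorem \ref{thm:main}. There are $C,\delta_0>0$ with the following property. Suppose that $0<\delta\le\delta_0$, that $n,m\ge20$ are integers, and that
\[
\max(\sigma_P,\ \sigma_X,\ 1-\kappa_P,\ 1-\kappa_X)\le\delta^2M,\qquad C\bigl(n+m+\log(1/\delta)\bigr)\le T\le\infty .
\]
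Then every equilibrium satisfies \eqref{eq:main} with an error of at most $C\delta M$. The same $C$ and $\delta_0$ serve when $K_i,g_i,r_i,\eta$ are all multiplied by a common factor in $(0,1]$.
\end{thm}

\begin{proof}
Assume $\delta\le1$ and $\delta M\le1/2$. Let
\[
y_t=\Bigl(\log\frac{P_t}{\bar P(Z_t)},\ \log\frac{X_t}{\bar X(Z_t)+g\cdot u(t-1)}\Bigr),
\]
and call a history \emph{typical} if its current $|y_t|$ is at most $\delta M$. In each coordinate, $y_{t+1}$ is $(1-\kappa)(y_t+O(1))$ plus the Gaussian term in \eqref{eq:prices}. So from a typical history, under any play,
\[
\E|y_{t+1}|=O(\delta^2M),\qquad \sup_{k\ge0}\E\bigl(e^{|y_{t+k}|}-1\bigr)=O(\delta M).
\]
By the second bound, true payoffs and skeleton payoffs of the same play differ by $O(\delta M)$. By the first, the next history is atypical with probability $O(\delta)$. Hence the first atypical date $\tau$ satisfies $\E\beta^{\tau-t}=O(\delta)$. Since $|\pi_i|=O(M)$, we obtain the following rule.
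\begin{itemize}
\item[$(*)$] From a typical history, payoffs can be computed from \eqref{eq:reduced}, with the play from $\tau$ on changed arbitrarily, at a total error of $O(\delta M)$.
\end{itemize}
The constant does not depend on the budgets or the horizon.

The proof of Lemma \ref{lem:myopic} uses bounds valid for any play, the option to rest forever, and behavior established earlier in the same proof. By $(*)$, each of its comparisons changes by $O(\delta M)$, while its margins are $M$ and $\mu/2$. So for small $\delta$ the lemma holds at typical histories before the last date. Its assertion for $r_i(z)=R$ also holds at the last date, and nothing else about that date is used.

Choose $L=O(\log(1/\delta))$ with $\beta^{L-1}\le\delta$, and let $\bar\ell=\max_q\ell_q$. Consider a typical history in a decision position, with total remaining budget $N$ and $T-t\ge\bar\ell N+L$. We claim that the choice made there is the one made in the infinite-horizon skeleton. We use induction on $N$.

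After either choice, consider the skeleton's play. Each decision position it meets comes within $\bar\ell$ dates of the preceding one and has a smaller total budget. By the induction hypothesis and the previous paragraph, the equilibrium follows this play until $\min(\tau,T-1)$. By a single application of $(*)$, each of the two choices has its skeleton value up to $O(\delta M)$. The skeleton values differ by at least $\eta$, which proves the claim once $\delta$ is a small multiple of $\eta/M$.

The initial history is typical with probability $1-O(\delta)$, and the bounds on $y$ also hold from the initial law. So the same estimate gives \eqref{eq:main} up to $O(\delta M)$. Finally, rescaling leaves the chain, $\mu/M$ and $\eta/M$ unchanged, and keeps $(\bar P,\bar X)$ in a fixed compact set of positive prices.
\end{proof}

\section{Convergence under Weak Price Impact}\label{sec:conv}
A gate works because a tiny change in one producer's prospects flips her decision and moves her rival's payoff by a fixed amount. With enough noise, a tiny change flips the decision only at a tiny set of prices. We now turn this into a contraction estimate.

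In this section the market is arbitrary and Assumption \ref{ass} is dropped. We assume
\begin{equation}\label{eq:ass2}
\beta<1,\qquad K_i\le c_i/4,\qquad \sigma:=\sigma_P\sqrt{1-\rho^2}>0,\qquad |g|:=g_1+g_2\le1 .
\end{equation}
Constants depend only on $a_i,b_i,c_i,\beta$, a positive lower bound for $\kappa_P,\kappa_X$, and positive lower and upper bounds for $\bar P,\bar X$.

Write $s=(z,P,X)$, and let $s^+$ be the next state. Let $S_i=a_iP-b_iX-c_i$ and $\phi(s)=A+P+X$. Mean reversion gives $\E\phi(s^+)\le\phi(s)+C$ under every action pair. We can thus fix $A\ge1$ and $\bar\beta<1$ with
\begin{equation}\label{eq:weight}
\beta\,\E\phi(s^+)\le\bar\beta\,\phi(s).
\end{equation}

\subsection{Single Producer Benchmark}
Let $U_i(s,\zeta_i)$ be the value of producer $i$ with previous regime $\zeta_i$, when $g=0$ and both budget and horizon are infinite. Let $Y_i^0(s,u_i)=\beta\E U_i(s^+,u_i)$, also computed with $g=0$. By the Bellman equation, the difference $\psi_i=U_i(\cdot,1)-U_i(\cdot,0)$ solves
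\[
\psi_i(s)=\max\bigl(-K_i,\ \min(K_i,\ S_i+\beta\E\psi_i(s^+))\bigr).
\]
The right side is a contraction in the supremum norm and preserves monotonicity in $P$. Therefore
\begin{equation}\label{eq:solo}
Y_i^0(s,1)-Y_i^0(s,0)\ \text{ lies in }[-K_i,K_i]\text{ and is nondecreasing in }P .
\end{equation}

The \emph{depth} of a stage is the minimum of the two remaining budgets and the number of remaining dates. In a Markov equilibrium, fix the date, the previous regime $\zeta$ and the budgets. The stage game then has payoffs
\begin{equation}\label{eq:stage}
S_iu_i-K_i|u_i-\zeta_i|+Y_i(s,u),
\end{equation}
where the \emph{continuation function} $Y_i(s,u)$ is the discounted expected value at the next date.

\begin{lemm}\label{lem:apriori}
At a stage of depth at least $N+1$ in any Markov equilibrium,
\begin{equation}\label{eq:apriori}
|Y_i-Y_i^0|\le\eps\phi,\qquad |P\,\partial_P(Y_i-Y_i^0)|\le\eps\phi/\sigma,
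\end{equation}
with $\eps=\eps_N:=C(|g|+\bar\beta^N)$.
\end{lemm}

\begin{proof}
Drive two permit prices by the same noise, $X$ with price impact and $X^\circ$ without. Let $G=\log(1+|g|/\min\bar X)$. If $\log(X/X^\circ)\in[0,G]$ at some date, then by \eqref{eq:prices} this remains true at all later dates. By \eqref{eq:weight}, any production schedule then earns the same in both systems up to $C|g|\phi$. The dates at least $N$ steps ahead contribute at most $C\bar\beta^N\phi$.

At depth at least $N$, producer $i$ can follow the optimal impact-free schedule for $N$ dates, since she can reconstruct $X^\circ$ from the history. Conversely, her equilibrium schedule is a non-anticipating randomized schedule for the impact-free problem. Her equilibrium value $V_i$ therefore satisfies
\[
|V_i(z,P,X)-U_i((z,P,X^\circ),\zeta_i)|\le C(|g|+\bar\beta^N)\,\phi(z,P,X^\circ).
\]
Apply this at the next date and take expectations to get the first bound.

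Given the next values of $Z$ and $\xi^X$, the variable $\log P^+$ is Gaussian with variance $\sigma^2$. As the equilibrium is Markov, the current price $P$ enters $Y_i-Y_i^0$ only through the mean of this Gaussian. Differentiating its density gives the second bound.
\end{proof}

\subsection{Comparison of Two Stage Games}
\begin{lemm}\label{lem:step}
Let $Y$ satisfy both bounds in \eqref{eq:apriori} and let $Y'$ satisfy the first, with $\eps/\sigma$ below a sufficiently small constant. Suppose that $|Y_i-Y_i'|\le D\phi$ for $i=1,2$, where $D\le2\eps$. Fix $z,X,\zeta$, and let $\log P$ be Gaussian with variance $\sigma^2$. Let $V,V'$ be measurable selections of correlated equilibrium payoffs of the two games \eqref{eq:stage}. Then
\[
\E|V_i-V_i'|\le\Bigl[\Bigl(1+\frac{C\eps}{\sigma}\Bigr)D+\frac{C\eps^2}{\sigma}\Bigr]\E\phi .
\]
If both are selected by the same priority law, the term $C\eps^2/\sigma$ may be omitted.
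\end{lemm}

\begin{proof}
For an interval $J$ of prices, let $|J|$ be its length in the variable $\log P$. Weighting a Gaussian law for $\log P$ by $P$ gives another Gaussian law with the same variance. Hence
\begin{equation}\label{eq:interval}
\E[\phi\,1_{\{P\in J\}}]\le|J|\,\E\phi/\sigma .
\end{equation}
In either game, every payoff entry of producer $i$ is at most $U_i+\eps\phi$, and her benchmark action guarantees $U_i-\eps\phi$. So at every price
\begin{equation}\label{eq:crude}
|V_i-V'_i|\le2\eps\phi .
\end{equation}

Let $h_i^j(P)$ be the advantage to producer $i$ of being on rather than off in the first game, when her rival plays $j\in\{0,1\}$. By \eqref{eq:solo} and \eqref{eq:ass2},
\[
h_i^j\le a_iP-b_iX-c_i/2+2\eps\phi,
\]
and likewise in the second game. So for small $\eps$ there is a constant $c_0\in(0,1)$ such that all these advantages are negative when $P\le c_0\phi$. On the half-line $H=\{P\ge c_0\phi\}$, by \eqref{eq:solo} and \eqref{eq:apriori}, $h_i^j$ is continuous and increases with slope at least $a_i-2\eps/(c_0\sigma)\ge a_i/2$. It therefore has exactly one zero.

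Suppose that $|h_i^j|\le r\phi$ at two points $P_1<P_2$ of $H$, where $r\le4\eps$. Then $\frac{a_i}2(P_2-P_1)\le2rP_2/c_0$, so $\log(P_2/P_1)\le Cr$. Thus
\begin{equation}\label{eq:thin}
\{P\in H:|h_i^j|\le r\phi\}\ \text{ lies in an interval $J$ with }|J|\le Cr .
\end{equation}
Let $\mathcal B$ be the union of these four sets for $r=2D$. Outside $\mathcal B$, the two games have the same best replies, and these are strict. By \eqref{eq:interval} and \eqref{eq:crude}, $\mathcal B$ contributes at most $C\eps D\,\E\phi/\sigma$ to $\E|V_i-V_i'|$.

Let $J_i$ be the interval between the zeros of $h_i^0$ and $h_i^1$. On $J_i$ these functions have opposite signs and differ by at most $4\eps\phi$, so $|J_i|\le C\eps\le1$ by \eqref{eq:thin}. Outside $\mathcal B\cup J_1$, producer 1 has a strictly dominant action. Both games then have the same pure pair as their only correlated equilibrium, and $|V_i-V_i'|\le D\phi$. The interval $J_1$ contributes at most $C\eps^2\E\phi/\sigma$. This proves the first assertion.

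Now let both games follow the same priority law. Outside $\mathcal B$ they have the same pure equilibria. If there are any, the same one is selected, and $|V_i-V_i'|\le D\phi$.

If there are none, then $P\in J_1\cap J_2$ and both equilibria are completely mixed. Let $x$ and $x'$ be the probabilities that the rival of $i$ is on. From $(1-x)h_i^0+xh_i^1=0$ and its analogue in the second game,
\[
|x-x'|\le\frac{2D\phi}{|h_i^1-h_i^0|}.
\]
Write $J_i=[P_-,P_+]$. The slope bound gives
\[
|h_i^1-h_i^0|=|h_i^1|+|h_i^0|\ge\frac{a_i}2(P_+-P_-)\ge\frac{a_i}{2}P_-|J_i|\ge\frac{|J_i|\,\phi}{C},
\]
so $|x-x'|\le CD/|J_i|$. Producer $i$ is indifferent, and we may compute her payoff as if she were off. This payoff depends on the rival's action by at most $2\eps\phi$. Hence
\[
|V_i-V_i'|\le D\phi+C\eps D\phi/|J_i| .
\]
When the second term is integrated over $J_i$ using \eqref{eq:interval}, the length $|J_i|$ cancels. What remains is $C\eps D\,\E\phi/\sigma$.
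\end{proof}

\subsection{Passage to the Limit}
\begin{thm}\label{thm:conv}
Assume \eqref{eq:ass2}. There are constants $c_*\in(0,1)$, $C<\infty$ and $\theta<1$ such that the following hold whenever $|g|\le c_*\sigma$.
\begin{enumerate}
\item[(i)] Take Markov equilibria of two games in the same market, whose budgets and horizons are all at least $N$. Their values differ by at most $C\theta^N+C|g|^2/\sigma$.
\item[(ii)] Fix a priority law. The game with $n=m=T=\infty$ has exactly one Markov equilibrium that follows this law, and it is stationary. Let $V^\infty$ be its value. Every Markov equilibrium of an $(n,m)$-game with horizon $T$ that follows the law satisfies
\[
|V_i^{n,m}-V_i^\infty|\le C\theta^{\min(n,m,T)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $D_N$ be the supremum of $|Y_i-Y_i'|/\phi$ over all pairs of continuation functions at stages of depth at least $N+1$ in Markov equilibria. Lemma \ref{lem:apriori} gives $D_N\le2\eps_N$.

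Let $N_0$ be the least integer with $\bar\beta^{N_0}\le|g|$, with $N_0=\infty$ if $g=0$. For $N\le N_0$ we have $D_N\le C\bar\beta^N$. For $N\ge N_0$ we have $\eps_N\le C|g|$, so Lemma \ref{lem:step} applies if $c_*$ is small. Use it at the next date, conditionally on the next values of $Z$ and $\xi^X$, and then use \eqref{eq:weight}. This gives
\[
D_{N+1}\le\bar\beta(1+Cc_*)D_N+C|g|^2/\sigma .
\]
Take $c_*$ so small that $\bar\beta(1+Cc_*)\le\theta:=(1+\bar\beta)/2$. Then $D_N\le C\theta^N+C|g|^2/\sigma$ for all $N$. One more application of Lemma \ref{lem:step}, at date $0$, proves (i) for $N>N_0$. For $N\le N_0$, (i) follows from the bound on $V_i-U_i$ in the proof of Lemma \ref{lem:apriori}.

If only equilibria that follow the given priority law are compared, the same argument works without the term $C|g|^2/\sigma$. This gives uniqueness in (ii), and it gives the error bound once existence is known.

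For existence, let $Y^{(T)}$ be the continuation function at date $0$ of the game with unlimited budgets and finite horizon $T$, obtained by backward induction under the law. Then $Y^{(T+1)}=\Psi Y^{(T)}$, where $\Psi$ solves the stage games by the law and takes discounted expectations. The sequence is Cauchy in the norm $\sup|\cdot|/\phi$. Its limit $Y'$ satisfies the first bound in \eqref{eq:apriori} with $\eps=C|g|$. Lemma \ref{lem:step}, applied to $Y^{(T)}$ and $Y'$, gives $\Psi Y^{(T)}\to\Psi Y'$. Hence $\Psi Y'=Y'$.

Consider the stationary device that applies the law to the stage games built from $Y'$. By \eqref{eq:weight}, its continuation function is $Y'$. By the one-shot deviation principle it is an equilibrium.
\end{proof}

\begin{rem}\label{rem:sharp}
The constant $c_*$ does not depend on $K_i$ or $\sigma$, and in this generality the condition $|g|\le c_*\sigma$ has the best possible order. To see this, take an automaton whose central cell is always marked. Apply Theorem \ref{thm:noise} with a small fixed $\delta$, with $\kappa_P=\kappa_X=1$, $\rho=0$ and $\sigma_P=\sigma_X=\delta^2M$. Now scale $K_i,g_i,r_i,\eta$ to zero together. The ratio $|g|/\sigma$ stays constant. Yet at every scale and under every correlation law, the values fail to converge as $\min(n,m,T)\to\infty$.
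\end{rem}

\section{Computational Consequences}\label{sec:comp}

\subsection{Examples}\label{sec:ex}
Take the plants of \cite[Table 1]{L} with a smaller price impact:
\[
a=(1,2),\quad b=(2,1),\quad c=(10,80),\quad K_1=K_2=0.2,\quad g=(0.1,\,0.05).
\]
Then $e_1=e_2=0.1$, $M=0.7$ and $p=1/112$. The spreads $(s_1,s_2)$ are attained at
\[
P=50+(2s_2-s_1)/3,\qquad X=20+(s_2-2s_1)/3,
\]
so Assumption \ref{ass} holds for all $\beta\ge1/2$. We apply Proposition \ref{prop:gate} to the skeletons of two small markets.

A single gate with no inputs gives a chain with eight states. Take $\beta=1$ and $T=8$. For every $m\ge4$,
\[
V_1^{4,m}=V_1^{3,m}-\Delta,\qquad \Delta>0.099 .
\]
The fourth switch hurts producer 1. It allows her to accommodate her rival, and so it attracts entry.

Next take a gate of delay $(2,2)$ that is its own only input, and make it the only input of $q_0$ as well. The chain has fifteen states. With $1/2\le\beta<1$ and $T=\infty$, producer 2 enters exactly when $\lfloor\min(n,m)/4\rfloor$ is odd. Thus $V^{n,n}$ oscillates with period eight.

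\subsection{Undecidability and Complexity}
\begin{cor}\label{cor}
Fix the plants of Section \ref{sec:ex}, a rational $\beta\in[1/2,1)$ and $T=\infty$. Consider the skeletons of the markets of Section \ref{sec:construct} with rational data.
\begin{enumerate}
\item[(i)] It is undecidable whether $V^{n,n}$ converges.
\item[(ii)] Even among markets for which it converges, no algorithm computes an index beyond which $V_1^{n,n}$ stays within $0.01$ of its limit.
\item[(iii)] For one fixed market, deciding from $n$ and $m$ in binary whether producer 2 enters at date $0$ is EXPTIME-complete.
\end{enumerate}
\end{cor}

\begin{proof}
The market is computable from the automaton, with rational data, and $\Delta\ge0.025$. A Turing machine started on a blank tape is a cellular automaton started from one cell. Each letter records a tape symbol and, if the head is present, the machine's state.

For (i), modify a given machine so that, on halting, it returns to cell $0$ and marks it permanently. If it never halts, the trace is empty and $V^{n,n}$ is constant for $n\ge20$. If it halts, then for large $k$ the trace contains $(k,k)$ exactly when $k\equiv20\pmod 9$, and $V^{n,n}$ diverges.

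For (ii), let the machine erase the mark again. Now $V^{n,n}$ always converges to $V^{0,0}$. If the machine halts, however, $V_1^{n,n}=V_1^{0,0}-\Delta$ for some $n$ larger than its running time. A computable index would thus solve the halting problem.

For (iii), evaluating \eqref{eq:gate} takes time polynomial in $n$ and $m$, so the problem is in EXPTIME. For hardness we run one machine on all inputs, an idea used in \cite{GV}. By padding, there is an EXPTIME-complete language decidable in time $2^{O(k)}$ on words of length $k$. Identify words with positive integers by prefixing the digit $1$. Let a machine test $j=1,2,\dots$ in turn, and mark cell $j$ permanently, on a separate track, if $j$ is in the language. It has dealt with $j$ by time $t=(j+1)^C$, for a fixed integer $C$. So $j$ is in the language exactly when producer 2 enters with budgets $n=2(20+9t+j)$ and $m=2(20+9t-j)$.
\end{proof}

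\section{Conclusion}\label{sec:concl}
For a single producer, a switch that is never used has no value. In a duopoly, idle switches determine which threats are credible, and at low noise this dependence can be as complicated as any computation. A simulation in which the budgets never bind is therefore not by itself evidence that they are large enough. With discounting and under the other conditions of Theorem \ref{thm:conv}, sufficient price noise and a fixed priority law do guarantee that large budgets cease to matter.

\subsection{Further Questions}
Our markets modulate both mean prices, and the noise they are shown to tolerate is very small. We make no claim that calibrated markets behave in this way. In particular, we do not know whether $V^{n,m}$ can diverge under a priority law when mean prices are constant and the price impact is strong. Nor do we know whether the utilitarian and egalitarian laws of \cite{L} give exact convergence under weak impact; for them we have only the bound in Theorem \ref{thm:conv}(i). Finally, all our results are in discrete time. Since $\sigma$ is a one-period volatility and the constants depend on $\beta$, the continuous-time scheme of \cite{LL} would need a different estimate.

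\end{document}
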